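# Two Behavior Policies and Local Auxiliary Variables: Near-Best Off-Policy Value Approximation with Gaussian Random Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed gradient temporal difference learning can be run with or without consensus on its auxiliary variables. We show that this choice can decide whether the learned value function is accurate at all. Suppose that the agents cover the target policy, that the dynamics and state densities are Lipschitz on a finite union of tori, and that the $p$ features are Gaussian random fields with a power-law spectrum. Suppose also that the auxiliary variables stay local and that two agents with the same trace parameter have different state distributions. Then, with probability at least $1-6e^{-p/8}$, the limit point is within a factor independent of $p$ of the best approximation, for all rewards at once. No state density ratio is estimated, and neither realizability nor Bellman completeness is assumed. A similar bound holds without smoothness for finite models with at least $4p$ states and independent Gaussian feature entries. We also give a smooth model and a family of behavior policies for which the error tends to infinity with $p$ under consensus, and to zero without it. The results concern the limit points and mean ODEs of the algorithms.**

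## I. Introduction

Consensus-based reinforcement learning lets several agents, each following its own behavior policy, evaluate one target policy together [1]–[3]. The local recursions are usually gradient temporal difference (TD) algorithms [4], which remain stable off-policy by carrying an auxiliary vector next to the value parameters.

Stability does not make the limit accurate. On-policy, the TD solution is within a constant factor of the best approximation in the feature space [5]. Off-policy, this factor can be arbitrarily large [6], and the available bounds involve the inverse of the TD matrix, which coverage does not control [7]–[9]. One remedy is to reweight the states by optimized, emphatic or estimated weights [6], [10]–[12]. Another is to use different estimators, such as the tournament of [13] or the sieve two-stage least squares of [14], whose guarantees assume a bounded transition density. Gaussian random features were analyzed on-policy in [15]. For the compression of a single matrix to a random subspace, [16] gives least singular value bounds that depend polynomially on the dimension.

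Stanković, Beko, Ilić and Stanković [1] pointed out that the distributed setting offers a further choice. Consensus may be applied to the value parameters only (AlgA), or to the auxiliary variables as well (AlgB), and the two versions have different limit points. They expected AlgA to be somewhat more accurate and AlgB to be sometimes faster, and left the comparison open.

In this paper we prove that, with Gaussian random features and coverage, *two different behavior policies give AlgA a guarantee of the on-policy type*. Its error is at most a constant times the best possible error, and the constant does not depend on the number of features. Theorem 1 proves this for Lipschitz models, including deterministic ones. Theorem 2 proves it for finite models with independent feature entries. The two policies must share a trace parameter, but neither they nor any mixture of them need be close to the target. Theorem 3 shows that AlgB has no such guarantee. On one fixed Lipschitz model its error diverges as features are added, and its mean dynamics are also slower than those of AlgA by a factor of order at least $\sqrt p$.

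The reason is that AlgB solves $p$ equations in $p$ unknowns, whereas AlgA with two agents fits $2p$ equations. In the instrumental variable view of TD [17], AlgA is overidentified. We borrow the principle that tall random matrices are well conditioned [18], and the use of rectangular sections of an operator [19]. The difficulty is that both blocks of equations are quadratic in the same random features.

Section II defines the algorithms. Section III contains the results and proofs, and Section IV discusses their scope.

## II. Distributed Gradient Temporal Difference Algorithms

### A. Problem Formulation

Let $\mathcal S$ be a state space with a reference probability measure $\mu$, and let $\|\cdot\|$ denote the norm of $L^2(\mu)$ or the operator norm. The target policy has transition kernel $P$, discount factor $\gamma\in(0,1)$, reward $r\in L^2(\mu)$ and value function $v=(I-\gamma P)^{-1}r$.

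Agent $i=1,\dots,N$ has a behavior policy with invariant density $\xi_i$ with respect to $\mu$, and a constant trace parameter $\lambda_i\in[0,1)$. Put

$$P^{(\lambda)}=(1-\lambda)\sum_{j\ge1}\lambda^{j-1}(\gamma P)^j,\qquad L_i=\xi_i\,(I-P^{(\lambda_i)}).$$

The features $\phi_1,\dots,\phi_p$ define the map $\Phi\theta=\sum_k\theta_k\phi_k$. Its range is $V$, and $\Pi$ is the orthogonal projection onto $V$. The best possible error is $\|v-\Pi v\|$.

### B. The Algorithms and Their Limit Points

After a transition $s\to s'$, with importance ratio $\rho_i$, eligibility trace $z_i$ and importance-weighted TD error $\delta_i$, agent $i$ computes

$$\theta_i'=\theta_i+\alpha q_i\rho_i(\phi(s)-\gamma\phi(s'))z_i^Tw_i,\qquad w_i'=w_i+\alpha(z_i\delta_i-\phi(s)\phi(s)^Tw_i).$$

AlgA then averages the vectors $\theta_j'$ over neighbors and keeps $w_i'$ local. AlgB averages both, with the gain $q_i$ applied to both updates.

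Let $\omega_i>0$ be $q_i$ times the asymptotic consensus weight of agent $i$, normalized so that $\sum_i\omega_i=1$. Define

$$G_i=-\Phi^*L_i\Phi,\qquad b_i=\Phi^*L_iv,\qquad H_i=\Phi^*\xi_i\Phi,$$

and let $\bar G,\bar b,\bar H$ be their $\omega$-weighted averages. The mean ODEs of [1] are

$$\text{AlgA:}\quad\dot\theta=-\sum_i\omega_iG_i^Tw_i,\qquad\dot w_i=G_i\theta+b_i-H_iw_i,\tag{1}$$

$$\text{AlgB:}\quad\dot\theta=-\bar G^Tw,\qquad\dot w=\bar G\theta+\bar b-\bar Hw.\tag{2}$$

At equilibrium, AlgB has $\bar G\theta_B+\bar b=0$. For AlgA, $\theta_A$ minimizes $[\![v-\Phi\theta]\!]$, where

$$[\![f]\!]^2=\sum_i\omega_i(\Phi^*L_if)^TH_i^{-1}(\Phi^*L_if).\tag{3}$$

We write $v_A=\Phi\theta_A$ and $v_B=\Phi\theta_B$. For finite $\mathcal S$, weak convergence of the recursions to these ODEs is treated in [1], [2]. Here we study (1)–(3) themselves, on both finite and continuous spaces.

## III. Analysis of the Limit Points

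### A. Prerequisites

*1) Assumptions:* We require coverage and two distinct behaviors.

(A1) For some $C_0\ge1$, we have $C_0^{-1}\le\xi_i\le C_0$ for all $i$, and $(1-\gamma)\sum_{j\ge0}\gamma^j\mu P^j\le C_0\mu$.

(A2) $\lambda_1=\lambda_2=\lambda$, and $\Delta=\frac12\int|\xi_1-\xi_2|\,d\mu>0$.

The features are

$$\phi_k=\sum_j\sqrt{\kappa_j}\,Z_{jk}e_j,$$

where $(e_j)$ is an orthonormal basis and the $Z_{jk}$ are independent standard normal variables. Let $Q_n$ be the projection onto the span of $e_1,\dots,e_n$. We consider two models.

(A3) *Smooth model.* $\mathcal S$ consists of $J$ copies of the torus $\mathbb R^d/\mathbb Z^d$, and $\mu$ is uniform. Distance is the sup-metric within a copy and equals 1 between copies. For some $\ell\ge1$, the densities $\xi_1,\xi_2$ are $\ell$-Lipschitz, and $s\mapsto P(s,\cdot)$ is $\ell$-Lipschitz in the Wasserstein distance $W_1$. The $e_j$ are the real trigonometric functions on the copies, ordered by the sup-norm of their frequency. Finally, $C_0^{-1}j^{-\nu}\le\kappa_j\le C_0j^{-\nu}$ for some $\nu>1$.

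(A3′) *Finite model.* $\mathcal S$ has $M\ge4p$ states, $\mu$ is uniform, and the entries $\phi_k(s)$ are independent standard normal variables. Thus the $e_j$ are normalized indicators and $\kappa_j=1/M$.

Assumption (A3) covers Matérn features. It does not require $P$ to have a density.

*2) Gaussian estimates:* Let $Z$ be a standard Gaussian matrix with $p$ columns. Each of the following holds with probability at least $1-e^{-p/8}$:

(G1) The first $4p$ rows of $Z$ have least singular value at least $\sqrt p/2$ [20, Theorem II.13].

(G2) $\|TZ\|\le\|T\|_{HS}+\frac32\sqrt p\,\|T\|$, for a fixed Hilbert–Schmidt operator $T$ [21, Propositions 10.1 and 10.3].

We also use that the unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$.

*3) Properties of the local operators:* Put

$$\Gamma=\frac{C_0}{1-\gamma},\qquad C=2\Gamma^{3/2},\qquad\Delta_0=\frac{(1-\gamma)\Delta}{3}.$$

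*Lemma 1:* Let (A1) and (A2) hold.

a) $\|L_i\|\le C$ and $\|L_i^{-1}\|\le C$ for all $i$.

b) Suppose that $\sum_{j\le n}e_j^2\equiv n$, that $m\ge n$, and that $\|(I-Q_m)L_iQ_n\|\le\Delta_0/4$ for $i=1,2$. Then, for every real $c$, the operator $Q_m(L_2-cL_1)Q_m$ has at least $n\Delta_0^2/(4C^2)$ singular values that are at least $\Delta_0/2$.

*Proof:* a) By Jensen's inequality and (A1),

$$\|P^jf\|^2\le\int P^j(f^2)\,d\mu\le\Gamma\gamma^{-j}\|f\|^2.\tag{4}$$

Hence $\|(\gamma P)^j\|\le\sqrt\Gamma\gamma^{j/2}$. For every trace parameter, $I-P^{(\lambda)}$ therefore has norm at most $2\sqrt\Gamma$. Its inverse is $I+(1-\lambda)\sum_{j\ge1}(\gamma P)^j$, of norm at most $2\sqrt\Gamma/(1-\gamma)$. Multiplication by $\xi_i^{\pm1}$ costs a factor $C_0$.

b) Let $u=\int|\xi_2-c\xi_1|\,d\mu$. Then $|1-c|\le u$ and $2\Delta\le u+|1-c|\le2u$. Consequently,

$$\sqrt{1+c^2}\le2+u\le3u/\Delta\le3\|\xi_2-c\xi_1\|/\Delta.$$

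The vector $\mathbf e(s)=(e_j(s))_{j\le n}$ has length $\sqrt n$ everywhere, and the kernel $P^{(\lambda)}$ has mass at most $\gamma$. So $|\mathbf e-P^{(\lambda)}\mathbf e|\ge(1-\gamma)\sqrt n$ everywhere.

For $T=(L_2-cL_1)/\sqrt{1+c^2}$, these facts give $\|TQ_n\|_{HS}^2\ge n\Delta_0^2$. Since $\|(I-Q_m)TQ_n\|\le\Delta_0/2$, we get $\|Q_mTQ_n\|_{HS}^2\ge\frac34n\Delta_0^2$. Also $\|T\|^2\le2C^2$. If exactly $k$ singular values of $Q_mTQ_n$ are at least $\Delta_0/2$, then

$$2C^2k+\tfrac14n\Delta_0^2\ge\tfrac34n\Delta_0^2.$$

The singular values of $Q_m(L_2-cL_1)Q_m$ dominate those of $Q_mTQ_n$. ■

The next lemma is the only place where the Lipschitz conditions are used.

*Lemma 2:* Let (A1)–(A3) hold, and fix $\vartheta\in(0,1/3]$ with $\lambda\ell^\vartheta\le1$. For integers $1\le B\le B'$, put $n=J(2B+1)^d$ and $m=J(2B'+1)^d$. Then

$$\|(I-Q_m)L_iQ_n\|\le c_d\,C\ell\,(B/B')^\vartheta,\qquad i=1,2,$$

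where $c_d$ depends only on $d$.

*Proof:* Define $\Omega(f)=\sup_{|y|_\infty\le1/B'}\|f(\cdot+y)-f\|$. If $|k|>B'$, the average of $|e^{2\pi\mathrm ikt}-1|^2$ over $t\in[0,1/B']$ is at least 1. Parseval's identity, applied to shifts along each coordinate, gives

$$\|(I-Q_m)f\|\le\sqrt d\,\Omega(f).\tag{5}$$

Let $g=Q_ng$ have unit norm. For $\rho<1/B$, put $o_\rho(s)=\sup\{|g(s')-g(s)|:\operatorname{dist}(s,s')\le\rho\}$. The Taylor series of $g$, with $\|\partial^\alpha g\|\le(2\pi B)^{|\alpha|}$, gives

$$\|o_\rho\|\le e^{2\pi dB\rho}-1\le e^{2\pi d}B\rho.$$

The kernel $P^j$ is $\ell^j$-Lipschitz in $W_1$. For $|y|_\infty\le1/B'$, couple $P^j(s,\cdot)$ and $P^j(s+y,\cdot)$ optimally. The coupled points are more than $\rho$ apart with probability at most $\ell^j/(B'\rho)$. By the Cauchy–Schwarz inequality,

$$|P^jg(s+y)-P^jg(s)|\le P^jo_\rho(s)+\sqrt{\frac{\ell^j}{B'\rho}}\Big(\sqrt{P^j(g^2)(s)}+\sqrt{P^j(g^2)(s+y)}\Big).$$

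Let $u=\ell^jB/B'$. If $u<1$, take $\rho=u^{1/3}/B$ and apply (4). If $u\ge1$, use $\Omega(f)\le2\|f\|$. In both cases, for all $j\ge0$,

$$\Omega((\gamma P)^jg)\le(e^{2\pi d}+2)\sqrt\Gamma\,\gamma^{j/2}(\ell^jB/B')^\vartheta.$$

Since $\lambda\ell^\vartheta\le1$, summation shows that $f=(I-P^{(\lambda)})g$ satisfies

$$\Omega(f)\le(e^{2\pi d}+2)\frac{\sqrt\Gamma}{1-\sqrt\gamma}(\ell B/B')^\vartheta.$$

Finally, $\Omega(\xi_if)\le C_0\Omega(f)+\ell\|f\|/B'$, and (5) completes the proof. ■

### B. Two Operators on One Random Subspace

Our aim is the inequality

$$\max_{i=1,2}\|\Pi L_ig\|\ge\varepsilon\|g\|\qquad\text{for all }g\in V,\tag{6}$$

with $\varepsilon$ independent of $p$. For a linear map $\Psi$ on a Euclidean space, write $\operatorname{vol}\Psi=\det(\Psi^*\Psi)^{1/2}$, and let $\Pi_\Psi$ be the projection onto its range.

*Lemma 3:* Let $\Psi$ have $q$ independent centered Gaussian columns whose covariance dominates an orthogonal projection $Q$. Let $f_1,\dots,f_k$ be fixed vectors such that $Qf_1,\dots,Qf_k$ are orthonormal. If $\varepsilon_i>0$ and $\sum_i\varepsilon_i\le1/2$, then for every $D>0$,

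$$\Pr\{\operatorname{vol}\Psi\le D,\ \|\Pi_\Psi f_i\|\le\varepsilon_i\text{ for all }i\}\le\prod_{i=1}^kD\Big(\frac{5\varepsilon_i}{\sqrt q}\Big)^q.$$

*Proof:* In distribution, $\Psi=\Psi_0+\sum_i(Qf_i)z_i^T$, where the $z_i$ are independent standard normal vectors, independent of $\Psi_0$. Put $y_i=\Psi^*f_i=\Psi_0^*f_i+z_i$. The map

$$\Psi_1=\Psi-\sum_i(Qf_i)y_i^T$$

depends only on $\Psi_0$.

On the event in question, $|y_i^Tu|\le\varepsilon_i\|\Psi u\|$ for every $u$. Hence $\frac12\|\Psi u\|\le\|\Psi_1u\|\le\frac32\|\Psi u\|$. It follows that $\operatorname{vol}\Psi_1\le(3/2)^qD$, and that $y_i$ belongs to

$$\{y:|y^Tu|\le2\varepsilon_i\|\Psi_1u\|\text{ for all }u\}.$$

This ellipsoid has volume at most $(2\varepsilon_i)^q(2\pi e/q)^{q/2}\operatorname{vol}\Psi_1$. Given $\Psi_0$, the $y_i$ are independent with densities at most $(2\pi)^{-q/2}$. The claim follows because $3\sqrt e<5$. ■

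The following lemma is the core of the argument. It shows that whatever the first $m$ basis functions can detect, two agents can detect with their $p$ features.

*Lemma 4:* Let $C,\Lambda\ge1$ and $\sigma,\tau,\delta\in(0,1]$. Let $p\ge2/\delta$, $m\ge4p$, $q=p-1$ and $\Psi=[\phi_2\cdots\phi_p]$. Suppose that $\|L_1\|,\|L_2\|\le C$ and that:

i) for some $t>0$, we have $\kappa_j\ge t$ for $j\le m$, and $E(\operatorname{vol}\Psi)^2\le(\Lambda^2tq)^q$;

ii) for every real $c$, at least $\delta p$ singular values of $Q_m(L_2-cL_1)Q_m$ are at least $\tau$.

Let $\mathcal E$ be the event that $\|Q_mL_1g\|\ge\sigma\|g\|$ for all $g\in V$. There is an absolute constant $c_*$ such that, for some deterministic

$$1\ge\varepsilon\ge\Big(\frac{\sigma\tau\delta}{2C\Lambda}\Big)^{c_*/\delta},$$

the probability that $\mathcal E$ holds and (6) fails is at most $4e^{-q}$.

*Proof:* Rescale the features so that $t=1$, and write $Q=Q_m$. Define

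$$X=\frac{830\,C\Lambda^2}{\sigma},\quad W=\frac{8C^2X}{\sigma\tau\sqrt\delta},\quad\rho=(WX^2)^{-2/\delta},\quad y_0=\frac{\rho\tau\sqrt\delta}{4},\quad\varepsilon=\frac{\sigma y_0}{56\,C\Lambda X}.$$

This $\varepsilon$ has the stated size.

Put $D=(e\Lambda\sqrt q)^q$. Let $\mathcal F$ be the event that the principal $q\times q$ minors of $\Phi^*\Phi$ sum to at most $D^2$. Markov's inequality gives $\Pr(\mathcal F^c)\le pe^{-2q}\le e^{-q}$. On $\mathcal F$ we have $\operatorname{vol}\Psi\le D$. It remains to bound the probability $\pi_0$ that $\mathcal E\cap\mathcal F$ holds and (6) fails.

*Step 1: Reduction to one feature.* Consider the cone

$$\mathcal C=\{g\in V:\|\Pi L_ig\|\le2\varepsilon\|g\|,\ i=1,2\}.$$

If (6) fails, $\mathcal C$ contains a cap of radius $\varepsilon/C$ of the unit sphere of $V$. A cap of radius $u\le2$ has normalized measure at least $\frac12(u/2)^q\ge(u/4)^q$ [22, Lemma 2.3].

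The map $\Phi$ is almost surely injective. In polar coordinates, the normalized spherical measure of $\mathcal C$ equals

$$\int_{S^{p-1}}\operatorname{vol}\Phi\,\|\Phi u\|^{-p}\,1\{\Phi u\in\mathcal C\}\,du,$$

where $du$ is the uniform probability measure. Multiplying $\Phi$ on the right by an orthogonal matrix preserves its law, as well as $V$, $\operatorname{vol}\Phi$, $\mathcal E$ and $\mathcal F$. Under the expectation we may therefore replace $\Phi u$ by $\phi_1$.

Put $x=\|\phi_1\|/\sqrt q$. Since $\operatorname{vol}\Phi\le\|\phi_1\|\operatorname{vol}\Psi$,

$$\pi_0\le\Big(\frac{4eC\Lambda}{\varepsilon}\Big)^qE\big[x^{-q}\,1_{\mathcal E\cap\mathcal F}\,1\{\phi_1\in\mathcal C\}\big].\tag{7}$$

*Step 2: The other features.* Condition on $\phi_1$, which is independent of $\Psi$. Put

$$g=\phi_1/\|\phi_1\|,\qquad s_1=\|QL_1g\|,\qquad s_2=\min_c\|Q(L_2-cL_1)g\|.$$

Only the case $s_1\ge\sigma$ contributes to (7). The minimizing $c$ then satisfies $|c|\le C/\sigma$, so

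$$xs_2=y:=\frac1{\sqrt q}\min_{|c|\le C/\sigma}\|Q(L_2-cL_1)\phi_1\|.$$

Set $f_1=L_1g/s_1$ and, if $s_2>0$, $f_2=(L_2-cL_1)g/s_2$. The vectors $Qf_1,Qf_2$ are orthonormal. If $\phi_1\in\mathcal C$, then

$$\|\Pi_\Psi f_1\|\le\varepsilon_1:=\frac{2\varepsilon}{\sigma},\qquad\|\Pi_\Psi f_2\|\le\varepsilon_2:=\frac{4C\varepsilon}{\sigma s_2}.$$

With our $D$, each factor in Lemma 3 is at most $(14\Lambda\varepsilon_i)^q$. Note that $\varepsilon_1\le1/4$ and $14\Lambda\varepsilon_2=y_0/(Xs_2)$. Apply Lemma 3 to both vectors when $14\Lambda\varepsilon_2<1$, and to $f_1$ alone otherwise. The factor from $f_1$ cancels $\varepsilon^{-q}$ in (7). Since $112e^2<830$, we obtain

$$\pi_0\le(X/e)^q\,E\min\Big(\frac1x,\frac{y_0}{Xy}\Big)^q.\tag{8}$$

*Step 3: The two residuals are rarely parallel.* The minimum in (8) is at most $1/X$ unless $x\le X$ and $y\le y_0$. Moreover, $qx^2$ dominates a $\chi^2_m$ variable, so

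$$Ex^{-2q}\le q^q\prod_{j=1}^q(m-2j)^{-1}\le1.$$

By the Cauchy–Schwarz inequality, the expectation in (8) is at most

$$X^{-q}+\Pr\{x\le X,\ y\le y_0\}^{1/2}.\tag{9}$$

Choose at most $2C^2X/(\sigma y_0)$ points that approximate every $c\in[-C/\sigma,C/\sigma]$ within $y_0/(CX)$. If $x\le X$ and $y\le y_0$, one of these points satisfies $\|Q(L_2-cL_1)\phi_1\|\le2y_0\sqrt q$.

Fix such a point $c$, and let $k=\lceil\delta p\rceil\ge2$. By i) and ii), the projection of $Q(L_2-cL_1)\phi_1$ onto the leading $k$ left singular vectors in ii) has covariance at least $\tau^2I$. Its density is at most $(2\pi\tau^2)^{-k/2}$. The last inequality therefore has probability at most $(2y_0\sqrt{eq/k}/\tau)^k\le\rho^k$. Since $k-1\ge\delta q/2$,

$$\Pr\{x\le X,\ y\le y_0\}\le W\rho^{k-1}\le X^{-2q}.$$

Now (8) and (9) give $\pi_0\le2e^{-q}$. Adding $\Pr(\mathcal F^c)$ proves the lemma. ■

### C. Main Results

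*1) AlgA:* Put $\omega=\min(\omega_1,\omega_2)$, and let $h$ be the least eigenvalue of $\Phi^*\Phi$.

**Theorem 1:** Let (A1)–(A3) hold, and fix $\vartheta\in(0,1/3]$ with $\lambda\ell^\vartheta\le1$. There is a constant

$$K\le\Big(\frac{2C_0J\ell}{(1-\gamma)\Delta}\Big)^{c(\nu,d,\vartheta)}$$

such that, for every $p\ge2$, the following hold with probability at least $1-6e^{-p/8}$ over the features.

a) For every reward $r\in L^2(\mu)$, the ODE (1) has a unique equilibrium, and

$$\|v_A-v\|\le\frac K{\sqrt\omega}\,\min_\theta\|\Phi\theta-v\|.\tag{10}$$

b) Every eigenvalue of the linear system (1) has real part at most $-\omega h/K^2$.

If features are added one at a time, then almost surely a) and b) hold for all large $p$, and $v_A\to v$ for every reward.

*Proof:* We first establish (6). For an integer $R\ge4$, take $B=\lceil Rp^{1/d}\rceil$ and $B'=RB$, and define $n,m$ as in Lemma 2. Then

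$$\sum_{j\le n}e_j^2\equiv n,\qquad Rp\le n\le m\le J(6R^2)^dp.$$

Below, $c_\nu$ denotes constants depending only on $\nu$. By (G1) and (G2), with probability at least $1-2e^{-p/8}$,

$$h\ge\frac{p\,(4p)^{-\nu}}{4C_0},\qquad\|(I-Q_n)\Phi\|^2\le c_\nu C_0n^{1-\nu}.\tag{11}$$

On this event, $\|(I-Q_n)g\|\le c_\nu C_0R^{-(\nu-1)/2}\|g\|$ for all $g\in V$. Choose the least $R\ge4$ with

$$c_\nu C_0R^{-(\nu-1)/2}\le\frac1{4C^2},\qquad c_dC\ell R^{-\vartheta}\le\frac{\Delta_0}{4C},\qquad R\ge\frac{4C^2}{\Delta_0^2}.$$

For $g\in V$, Lemmas 1 and 2 then give

$$\|Q_mL_1g\|\ge\|L_1g\|-\|(I-Q_m)L_1Q_ng\|-C\|(I-Q_n)g\|\ge\frac{\|g\|}{2C}.$$

Thus (11) implies the event $\mathcal E$ of Lemma 4 with $\sigma=1/(2C)$. Lemma 1b gives condition ii) with $\delta=1$ and $\tau=\Delta_0/2$.

For condition i), take $t=m^{-\nu}/C_0$ and $u=C_0q^{-\nu}$. The Cauchy–Binet formula yields

$$E(\operatorname{vol}\Psi)^2=q!\sum_{j_1<\dots<j_q}\kappa_{j_1}\cdots\kappa_{j_q}\le(qu)^q\prod_j\Big(1+\frac{\kappa_j}u\Big)\le(c_\nu qu)^q.$$

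The last step uses $\sum_j\log(1+(q/j)^\nu)\le q\int_0^\infty\log(1+s^{-\nu})\,ds$. So i) holds with $\Lambda^2=c_\nu C_0^2(2J(6R^2)^d)^\nu$.

Lemma 4 now gives (6) with probability at least $1-2e^{-p/8}-4e^{-(p-1)}\ge1-6e^{-p/8}$. The numbers $R$, $\Lambda$ and $1/\varepsilon$ all satisfy bounds of the stated form. We take $K=2C_0C/\varepsilon$.

a) This is the usual passage from an inf-sup inequality to quasi-optimality [23]. By (A1), $C_0^{-1}\Phi^*\Phi\preceq H_i\preceq C_0\Phi^*\Phi$. Hence (3) and (6) give

$$[\![f]\!]^2\le C_0C^2\|f\|^2\quad(f\in L^2),\qquad[\![g]\!]^2\ge\frac{\omega\varepsilon^2}{C_0}\|g\|^2\quad(g\in V).\tag{12}$$

The minimizer is therefore unique. Since $v_A-\Pi v$ is the $[\![\cdot]\!]$-orthogonal projection of $v-\Pi v$ onto $V$,

$$\|v_A-\Pi v\|\le\frac{C_0C}{\varepsilon\sqrt\omega}\|v-\Pi v\|.$$

This proves (10).

b) We use a standard argument for saddle point matrices [24]. Let $\mathbf G$ stack the blocks $\sqrt{\omega_i}G_i$, let $\mathbf H=\operatorname{diag}(H_i)$, and let $\mathbf w$ stack the vectors $\sqrt{\omega_i}w_i$. An eigenvalue $z$ satisfies

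$$z\theta=-\mathbf G^T\mathbf w,\qquad z\mathbf w=\mathbf G\theta-\mathbf H\mathbf w.$$

Consequently $\bar z|\theta|^2+z|\mathbf w|^2=-\mathbf w^*\mathbf H\mathbf w$. If $z$ is not real, then $|\theta|=|\mathbf w|$ and $\operatorname{Re}z\le-h/(2C_0)$. If $z$ is real and $z>-h/C_0$, then $\theta\ne0$ and

$$-z\theta=\mathbf G^T(\mathbf H+zI)^{-1}\mathbf G\theta.\tag{13}$$

This forces $z<0$, and then $-z\ge\lambda_{\min}(\mathbf G^T\mathbf H^{-1}\mathbf G)\ge\omega\varepsilon^2h/C_0$ by (12). All cases give b).

For the final assertion, apply the Borel–Cantelli lemma. The law of $\phi_1$ has full support in $L^2(\mu)$, so the features almost surely have dense span and $\|v-\Pi v\|\to0$. ■

In the finite model no smoothness is needed.

**Theorem 2:** Let (A1), (A2) and (A3′) hold. There is a constant $K$, depending only on $C_0$, $\gamma$ and $\Delta$, such that conclusions a) and b) of Theorem 1 hold with probability at least $1-Ke^{-p/8}$. In particular, $K$ is independent of $p$ and $M$.

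*Proof:* As before, it suffices to prove (6). Put $\delta=\Delta_0^2/C^2$. By enlarging $K$, we may assume $p\ge2/\delta$. Let $R$ be a large constant depending on $C$ and $\gamma$.

Suppose first that $M\le Rp$. Apply Lemmas 1b and 4 with $n=m=M$, so that $Q_m=I$. The event $\mathcal E$ always holds with $\sigma=1/C$. Condition ii) holds with $\tau=\Delta_0/2$, because $M\ge4p$. Condition i) holds with $t=1/M$ and $\Lambda^2=2R$, because $q!\binom Mq\le M^q$. This gives (6).

Suppose next that $M>Rp$. The diagonal entries of $L_1$ are at least $(1-\gamma)\xi_1(s)$, so $\operatorname{tr}L_1\ge(1-\gamma)M$. For a standard normal $z\in\mathbb R^M$, the Hanson–Wright inequality [25, Theorem 6.2.1] gives

$$\Pr\{|z^TL_1z-\operatorname{tr}L_1|>(1-\gamma)M/4\}\le2e^{-c(1-\gamma)^2M/C^2}$$

with an absolute $c>0$. Apply this on a $\frac14$-net of $S^{p-1}$ with at most $9^p$ points. For large $R$, with probability at least $1-2e^{-p}$,

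$$\langle\Phi u,L_1\Phi u\rangle\ge\tfrac12(1-\gamma)|u|^2\qquad\text{for all }u.$$

By (G2), $\|\Phi\|\le2$ with probability at least $1-e^{-p/8}$. Hence (6) holds with $\varepsilon=(1-\gamma)/8$. ■

*2) AlgB:* We use a random-field version of the two-state example of [26].

Let $\mathcal S=(\mathbb R/\mathbb Z)\times\{0,1\}$ and $\lambda_i=0$. The target action moves $(x,j)$ to $(x,1)$. Agent $i$ takes this action with probability $\eta_i$. Otherwise it restarts at a uniform point of layer 0. Thus $\xi_i$ equals $2(1-\eta_i)$ on layer 0 and $2\eta_i$ on layer 1.

Let $(f_j)$ be the real trigonometric basis of the circle. Define

$$\phi_k(\cdot,0)=\sum_jj^{-1}X_{jk}f_j,\qquad\phi_k(\cdot,1)=A\sum_jj^{-1}Y_{jk}f_j,$$

$$r(\cdot,0)=\sum_jj^{-5/8}\zeta_jf_j,\qquad r(\cdot,1)=0,$$

where all $X_{jk},Y_{jk},\zeta_j$ are independent standard normal variables. The reward does not depend on $p$, and $v=r$. Assumptions (A1) and (A3) hold with $\nu=2$, and $\Delta=|\eta_1-\eta_2|$.

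We need one random matrix estimate. Its proof is a finite-size form of the resolvent computation for information-plus-noise matrices [27].

*Lemma 5:* Let $B$ be an $m\times m$ matrix with at least $m/2$ singular values not exceeding $\sqrt m/2$. Let $W$ be standard Gaussian. Then, for an absolute $c>0$,

$$\Pr\{\|(B+W)^{-1}\|_{HS}^2\ge c\sqrt m\}\to1$$

as $m\to\infty$, uniformly in $B$.

*Proof:* Let $U$ project onto the left singular vectors belonging to these singular values. Put

$$T=B+W,\quad R=(TT^T+16I)^{-1},\quad x=\operatorname{tr}R,\quad y=\operatorname{tr}(UBT^TR),\quad\bar x=Ex.$$

Then $x\le\|T^{-1}\|_{HS}^2$, $\|UB\|\le\sqrt m/2$ and $\|T^TR\|\le1/8$. Also $|y|\le\|UB\|_{HS}\|T^TR\|_{HS}\le\frac m2\sqrt x$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}x\le4E\operatorname{tr}R^3\le\bar x/64,$$

and hence $|\operatorname{Cov}(x,y)|\le m\bar x/16$.

Gaussian integration by parts gives

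$$E\operatorname{tr}(UBW^TR)=-E[xy+\operatorname{tr}(T^TR^2UB)],\tag{14}$$

$$E\operatorname{tr}(UWT^TR)=E[16x\operatorname{tr}(UR)-\operatorname{tr}(RTT^TRU)]\le16Ex^2.\tag{15}$$

Now $y=\operatorname{tr}(UBB^TR)+\operatorname{tr}(UBW^TR)$, and the first term is at most $mx/4$. The last trace in (14) is at most $x\sqrt m/16$ in absolute value. Thus

$$(1+\bar x)Ey\le\bar x\Big(\frac m4+\frac{\sqrt m}{16}+\frac m{16}\Big),$$

so $Ey\le3m/8$.

Finally, $m/2\le\operatorname{tr}U=y+\operatorname{tr}(UWT^TR)+16\operatorname{tr}(UR)$. Taking expectations and using (15) gives $m/8\le16(\bar x^2+2\bar x)$. So $\bar x$ is at least of order $\sqrt m$. Chebyshev's inequality gives $\Pr\{x<\bar x/2\}\le1/(16\bar x)$. ■

**Theorem 3:** For every $\gamma\in(0,1)$ there are $A$ and $\eta_0\in(0,1/2)$ with the following property. Fix any $N$, any $\eta_1,\dots,\eta_N\in(0,\eta_0]$ and any positive weights. Let $p\to\infty$.

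a) With probability tending to one over the features and the reward, $\|v_B-v\|\ge p^{1/9}$, and (2) has a negative eigenvalue of size $O(p^{-3/2})$.

b) If $\eta_1\ne\eta_2$, then almost surely $\|v_A-v\|\to0$, and for all large $p$ every eigenvalue of (1) has real part at most $-c/p$, with $c>0$ independent of $p$.

*Proof:* Part b) follows from Theorem 1 and (11). In proving a), all estimates hold with probability tending to one.

*Step 1: The averaged matrix.* Put $\eta=\sum_i\omega_i\eta_i$ and $D=\operatorname{diag}(j^{-1})$. Direct computation gives

$$F:=-\frac{\bar G}{(1-\eta)\gamma A}=u_1X^TD^2X-X^TD^2Y+u_2Y^TD^2Y,$$

where $u_1=1/(\gamma A)$ and $u_2=\eta(1-\gamma)A/((1-\eta)\gamma)$. Let $u\le1/6$ be a small absolute constant, fixed in Step 2. Choose $A$, and then $\eta_0$, so that $u_1,u_2\le u$.

Define $\beta\in(0,\pi/2)$ by $\tan\beta=2u_2/(1+\sqrt{1-4u_1u_2})$, and substitute

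$$X=X'\cos\beta+Y'\sin\beta,\qquad Y=-X'\sin\beta+Y'\cos\beta.$$

The matrices $X',Y'$ are independent and standard Gaussian, and the term quadratic in $Y'$ vanishes. Let $S=(X'^TD^4X')^{1/2}$. Given $X'$, we have $Y'^TD^2X'=ZS$ with a standard Gaussian $p\times p$ matrix $Z$. Hence

$$F=(u_1+u_2)X'^TD^2X'-(1-\chi)SZ^T+\chi ZS,\tag{16}$$

where $\chi=\sin^2\beta+(u_1-u_2)\sin\beta\cos\beta$ satisfies $|\chi|\le u$. After an orthogonal change of coordinates, $S$ is diagonal with decreasing entries.

*Step 2: Its inverse is large.* The constants in this step are absolute. Let $l=\lfloor p/8\rfloor$ and $m=p-l$. Apply (G1) to $X'$, and (G2) to its rows after the $l$-th. This shows two things:

- The last $m$ entries of $S$, forming a block $S_2$, lie between $c_1p^{-3/2}$ and $c_2p^{-3/2}$.
- $X'^TD^2X'$ is a matrix of rank at most $l$ plus a matrix of norm at most $c_2/p$.

Partition $F$ into blocks of sizes $l$ and $m$. Given $X'$, both $F$ and $F_{11}$ have densities, since $\|SZ^T\|_{HS}=\|ZS\|_{HS}$ and $|\chi|<1-\chi$. They are thus almost surely invertible. The lower block of $F^{-1}$ is $\Sigma^{-1}$, where

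$$\Sigma=F_{22}-F_{21}F_{11}^{-1}F_{12}.$$

The subtracted term has rank at most $l$ and does not involve $Z_{22}$.

By (16), the part of $S_2^{-1}\Sigma$ that involves $Z_{22}$ is

$$-Z_{22}^T+\chi(Z_{22}^T+S_2^{-1}Z_{22}S_2).$$

As a linear map of $Z_{22}$, this is within $\delta=(1+c_2/c_1)u$ of an isometry. For $\delta\le1/2$, it therefore has the law of $(1-\delta)W+W'$. Here $W$ is standard Gaussian, and $W'$ is an independent centered Gaussian matrix with covariance at most $4\delta I$. In particular, $\|W'\|_{HS}^2\le5\delta m^2$.

It follows that $S_2^{-1}\Sigma$ has the law of $(1-\delta)(B+W)$ with $B$ independent of $W$. The matrix $B$ is the sum of a matrix of rank at most $2l\le2m/7$ and a matrix of squared Hilbert–Schmidt norm $O(u)m^2$. Fix $u$ so that the latter is at most $m^2/20$. Then at most $2m/7+m/5<m/2$ singular values of $B$ exceed $\sqrt m/2$. Lemma 5 gives

$$\|F^{-1}\|_{HS}^2\ge\|\Sigma^{-1}\|_{HS}^2\ge c\,p^{7/2}.\tag{17}$$

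*Step 3: The error.* Constants may now depend on the fixed model. Given the features, $\bar b$ is centered Gaussian. By (G1), its covariance satisfies

$$(1-\eta)^2X^T\operatorname{diag}(j^{-13/4})X\succeq cp^{-9/4}I,$$

and $\Phi^*\Phi\succeq cp^{-1}I$. With (17), this gives $E[\|v_B\|^2\mid\Phi]\ge cp^{1/4}$.

A nonzero centered Gaussian vector $g$ satisfies $\Pr\{\|g\|^2\le tE\|g\|^2\}\le\sqrt{et}$. This follows from Markov's inequality and $Ee^{-s\|g\|^2}\le(2sE\|g\|^2)^{-1/2}$. Hence $\|v_B\|\ge2p^{1/9}$ with probability tending to one. Since $\|v\|$ is almost surely finite, the error bound follows.

*Step 4: The slow mode.* By (17), $\sigma_{\min}(\bar G)^2=O(p^{-5/2})$, while $\bar H\succeq cp^{-1}I$. Thus

$$0<s_0:=\lambda_{\min}(\bar G^T\bar H^{-1}\bar G)=O(p^{-3/2}).$$

The continuous function $z+\lambda_{\min}(\bar G^T(\bar H+zI)^{-1}\bar G)$ is positive at $z=0$. For large $p$ it is nonpositive at $z=-2s_0$, because $\bar H-2s_0I\succeq\bar H/2$. It therefore has a zero in $[-2s_0,0)$. As in (13), this zero is an eigenvalue of (2). ■

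## IV. Discussion

Consensus on the auxiliary variables replaces the local equations by their average, so the network reaches the limit point of a single agent with pooled data. Local auxiliary variables preserve the differences between the equations. In Lemma 4, the first agent pays for the number of directions in $V$, and the second makes the probability of a bad direction exponentially small.

The condition $\Delta>0$ cannot be dropped from Theorem 1. With identical agents the two algorithms have the same limit point, and Theorem 3a applies to both. In that example AlgA fails with one behavior policy and succeeds with any two distinct policies from the family.

Theorem 1 also has a single-agent consequence. Take $\lambda=0$, a Lipschitz behavior density $\xi$, and nonconstant Lipschitz functions $\chi_1,\chi_2\in[1/4,3/4]$ with sum 1. Keep two auxiliary vectors, multiply the increment of $w_i$ by $\chi_i(s)$, and use $\chi_1(s)w_1+\chi_2(s)w_2$ in the update of $\theta$. The equilibrium is that of AlgA with $\xi_i\propto\chi_i\xi$ and $\omega_i=\int\chi_i\xi\,d\mu$. Under (A1) and (A3), one additional auxiliary vector thus yields the bound (10), at $O(p)$ cost per step.

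The results have limits. They concern Gaussian features and do not say that AlgA beats AlgB on every instance. The constants are not optimized: the exponent in Theorem 1 depends on the state dimension, and no polynomial bound is claimed in Theorem 2. The rate statements concern the mean ODEs, and finite-sample errors are not treated.

## V. Conclusion

Under coverage and with Gaussian random features, local auxiliary variables and two distinct behavior policies give off-policy gradient TD learning an approximation factor that does not grow with the number of features. We proved this for Lipschitz models on tori and for finite models with independent feature entries. With consensus on the auxiliary variables, the error can instead diverge as features are added, and the mean dynamics can be slower as well.
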